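# ON THE MINIMAX ESTIMATION OF A FUNCTION OF SEVERAL RANDOM PROBABILITIES WITH KNOWN FIRST N MOMENTS

Claude

*Autonomous unpublished manuscript*

Given $\Theta=\theta$, the observation $X$ consists of a fixed number of independent binomial or multinomial samples. The moments of $\Theta$ which determine the distribution of $X$ are known, and $g(\Theta)$ is estimated under squared error loss. The range of $\Theta$ is the whole parameter space or a compact subset of its interior. It is shown that the ratio of the minimax risk to the Bayes risk tends to one, uniformly over all priors, whenever $g$ has a smooth unbiased estimating function. If the range is a convex body and $g$ is analytic, with no critical points and no local maxima other than global ones, the condition is also necessary; when it fails, the ratio is unbounded at every sample size. For two binomial samples, on any compact square inside the unit square and centred on its diagonal, Robbins' conjecture is thus true for the log odds ratio and false for the difference of probits.

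*Key words and phrases.* Minimax estimation, empirical Bayes, known moments, nuisance parameter, estimating function.

**1. Introduction.** The distribution of a mixed binomial variable determines only the first $N$ moments of the prior, and these do not determine the Bayes estimate (Robbins [11]). Robbins conjectured that the resulting loss is negligible in comparison with the Bayes risk, whatever the prior ([13], page 501). Joshi [7] proved this. In this paper we ask for which estimands the conjecture remains true when nuisance parameters are present.

The problem is as follows. There are $k$ cells, divided into $r$ rows of at least two cells each. Let $S$ be the set of vectors $\theta\ge0$ in $\mathbb R^k$ whose coordinates sum to one in each row. Its dimension is $d=k-r$, and its interior $S^\circ$ consists of the points with all coordinates positive. Given $\Theta=\theta$, a sample of size $N_i$ is drawn from row $i$, so that the vector $X$ of cell counts has probabilities

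$$p_x(\theta)=C_x\theta^x,\qquad \theta^x=\prod_l\theta_l^{x_l},\qquad C_x=\prod_iN_i!\Big/\prod_lx_l!.\tag{1}$$

We write $N=(N_1,\dots,N_r)$, and $N\to\infty$ means $\min N_i\to\infty$. Linear combinations of the $p_x$ are called *estimable*. They are the polynomials of degree at most $N_i$ in the variables of row $i$, for each $i$.

Throughout, $\Theta$ takes values in a set $K$ which is either $S$ or a compact subset of $S^\circ$. The estimand $g$ is continuous and nonconstant on $K$, and $I=[\min g,\max g]$. An estimate $t$ takes the value $t_x$ when $X=x$. For a prior $P$ on $K$ put

$$f_t(\theta)=\sum_xp_x(\theta)(g(\theta)-t_x)^2,\qquad R_N(t,P)=\int f_t\,dP,\qquad R_N(P)=\inf_tR_N(t,P).\tag{2}$$

Let $\mathscr M_N(P)$ be the class of priors on $K$ which give every estimable function the same integral as $P$ does. These are the priors which cannot be distinguished from $P$ by any number of independent copies of $X$. The excess of the minimax risk over the Bayes risk, and its largest relative value, are

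$$W_N(P)=\inf_t\sup_{Q\in\mathscr M_N(P)}R_N(t,Q)-R_N(P),\qquad \Delta_N=\sup_P\frac{W_N(P)}{R_N(P)}.\tag{3}$$

Here $0/0=0$, and $a/0=\infty$ for $a>0$. Robbins' conjecture for $g$ is that

$$\lim_{N\to\infty}\Delta_N=0.\tag{4}$$

For one binomial sample and $g(\theta)=\theta$, Skibinsky [13] showed that $W_N\le2^{-N}$, and Joshi [7] that $\Delta_N=O(N^{-1/2})$. Li and Yang [9] have extended the bound $2^{-N}$ to random monotone regression functions, and have found the exponential order of the related regret in the binomial case. Chen and Lei [3] construct risk estimates for one and two binomial samples, with bounds on the absolute bias. Absolute bounds do not give (4), since the Bayes risk can be arbitrarily small.

Joshi's proof bounds the Bayes risk from below by a multiple of the range of the one unknown moment. With a nuisance parameter there is a new difficulty. The Bayes risk is zero for every prior on a level set of $g$, and such priors are in general not determined by their moments. The following notion turns out to decide the matter.

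**Definition.** An *estimating function* for $g$ is a polynomial $\psi(\theta,c)$ in $\theta$, of bounded degree and with coefficients which are $C^\infty$ functions of $c\in I$, such that

$$\psi(\theta,c)=(g(\theta)-c)\,\kappa(\theta,c),\qquad \kappa\text{ continuous and positive on }K\times I.\tag{5}$$

A polynomial is the expectation of a statistic based on samples of some fixed size. So (5) says that $g$ has an unbiased estimating equation, in the sense of Godambe [5], whose expectation has the true value as its only root and has nonzero slope there.

**Theorem 1.** *Suppose that $g$ has an estimating function, and let $0<\varepsilon<1$. For all sufficiently large $N$, and every estimate $t$ with values in $I$, there is a statistic $Y(X)$ such that*

$$(1-\varepsilon)f_t(\theta)\le E_\theta Y\le(1+\varepsilon)f_t(\theta)\qquad\text{for all }\theta\in K.\tag{6}$$

*Consequently (4) holds.*

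Thus every such estimate, however superefficient, has a risk estimate whose *relative* bias is uniformly small. No rate of convergence is asserted. For the converse we need

**Assumption A.** $K$ is convex with nonempty interior; $g$ is real analytic near $K$ and has no critical point in $K$; and every local maximum of $g$ on $K$ is a global maximum.

For binomial samples this holds, for instance, if $K$ is a box and $g$ is analytic with nonvanishing partial derivatives.

**Theorem 2.** *Under Assumption A the following are equivalent.*

(a) $\Delta_N\to0$.

(b) $\Delta_N<\infty$ *for some $N$.*

(c) *For some $N$ and $C$, $\operatorname{Var}_Qg\le C\operatorname{Var}_Pg$ for all $P$ and all $Q\in\mathscr M_N(P)$.*

(d) *$g$ has an estimating function.*

Under Assumption A, therefore, either Robbins' conjecture holds or $\Delta_N=\infty$ for every $N$. In Section 5 we apply this to the usual measures of the difference between two probabilities.

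That level sets must be algebraic if a quantity is to be characterized by finitely many observations is an idea found in the theory of elicitation (Casalaina-Martin, Frongillo, Morgan and Waggoner [1]). The special position of the logit is familiar from a different problem, the identification of a common slope in binary panels (Chamberlain [2]; Davezies, D'Haultfœuille and Mugnier [4]). The main work here is in the opposite direction, namely Theorem 1 for $K=S$.

**2. Approximation of the risk function.** The plan is as follows. We write $f_t=\sum F_x^2$, and approximate each $F_x$ by a function whose square is estimable. As in Hudson's identity [6], multiplication by a ratio of cell probabilities only shifts the counts, so that polynomials in these ratios are at our disposal. Near the boundary of $S$ such polynomials are unbounded, and the error must be charged to other terms $F_{x'}$. Those terms may vanish, because $g(\theta)$ may equal $t_{x'}$. Lemma 2 shows that the ratios can always be chosen, depending on $t$, so that this does no harm among the cells with large counts. The cells with small counts are handled by replacing $g$ by a rational function which agrees with it on finitely many level sets (Lemma 1). Lemma 3 combines the two devices.

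We assume in this section and the next that $g$ has an estimating function. The formula in the first lemma is the one used for finding a root by rational interpolation (Larkin [8]).

**Lemma 1.** *Let $m\ge2$ and $0<\eta<1$. There is $n_0$ such that, for any distinct $c_1,\dots,c_m\in I$, there are polynomials $A,B$ of degree at most $n_0$ with*

$$|B-1|\le\eta,\qquad |A/B-g|\le\eta\min_i|g-c_i|\qquad\text{on }K.\tag{7}$$

*Proof.* We have $\kappa(\theta,c)=-\int_0^1\partial_c\psi(\theta,g+s(c-g))\,ds$. Hence all derivatives of $\kappa$ in $c$ are continuous on $K\times I$. By Weierstrass' theorem, $1/\kappa$ can be approximated uniformly, together with its first $m-1$ derivatives in $c$, by a polynomial in $(\theta,c)$. Multiplying $\psi$ by this polynomial, we may suppose that $\psi=(g-c)/\nu(\theta,c)$, where $\nu-1$ and its first $m-1$ derivatives in $c$ are bounded by a prescribed $\eta'$.

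Let square brackets denote divided differences in $c$, and put

$$\Pi=\prod_i\psi(\theta,c_i),\qquad B=\Pi\cdot(1/\psi)[c_1,\dots,c_m],\qquad A=\Pi\cdot(c/\psi)[c_1,\dots,c_m].$$

Then $A$ and $B$ are polynomials in $\theta$ of bounded degree. The divided difference of $1/(g-c)$ at $c_i,\dots,c_m$ is $\prod_{j\ge i}(g-c_j)^{-1}$. Leibniz' rule therefore gives

$$B=\prod_i\nu(\theta,c_i)^{-1}\sum_i\nu[c_1,\dots,c_i]\prod_{j<i}(g-c_j),\qquad A-gB=-\Pi\cdot\nu[c_1,\dots,c_m].$$

For fixed $\theta$ these are polynomial identities in the number $g(\theta)$, so they also hold when it equals one of the $c_i$. Since $|\nu[c_1,\dots,c_i]|\le\eta'$ for $i\ge2$, (7) follows when $\eta'$ is small enough. ∎

**Lemma 2.** *Let $\Lambda_0$ be a lattice spanning a Euclidean space $E$, and let $\{D_v\}$ be a finite family of nonempty finite subsets of $\Lambda_0$. Suppose that for every $\lambda\in E$ some $D_v$ lies in $\{b:\lambda\cdot b\ge0\}$. Then there is a finite set $Z\subset\Lambda_0$ with the following property. For every function $\tau:Z\to I$ there are an index $v$ and a number $c\in I$ such that*

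$$e^{\lambda\cdot a}|z-c|\le5\max_{b\in Z}e^{\lambda\cdot b}|z-\tau_b|\qquad\text{for all }a\in D_v,\ \lambda\in E,\ z\in I.\tag{8}$$

*Proof.* The case $E=\{0\}$ is trivial. Otherwise let $Z$ consist of the lattice points of norm at most $M$, with $M$ so large that $Z$ contains every $D_v$. Call a closed half-space *attached to $v$* if its boundary passes through a point of $D_v$. For such a half-space $H$, let $J(H)$ be the smallest interval containing $\tau(H\cap Z)$, and let $|H|$ be its length. Let $J^*(H)$ be the concentric interval of three times that length.

Suppose that, for some $v$, any two of the intervals $J^*(H)$ with $H$ attached to $v$ intersect. They then have a common point $c$. Take $a\in D_v$ and $\lambda\ne0$, and put $H=\{b:\lambda\cdot b\ge\lambda\cdot a\}$. Then $|\tau_a-c|\le2|H|$. Also $e^{\lambda\cdot a}|H|$ is at most twice the maximum in (8), by the triangle inequality. This gives (8), the case $\lambda=0$ following by continuity. If $c\notin I$, we replace it by the nearest point of $I$.

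If the lemma is false, then for every large $M$ there is a $\tau$ for which no such $v$ exists. For each $v$ we then have half-spaces $H_v,H_v'$, with boundaries through points $s_v,s_v'\in D_v$, such that

$$\gamma_v:=\operatorname{dist}(J(H_v),J(H_v'))>|H_v|+|H_v'|.\tag{9}$$

Passing to a subsequence of values of $M$, we may suppose that the points $s_v,s'_v$ are fixed and that the inward unit normals converge.

Say that two half-spaces *meet* if they have a common point in $Z$. We shall use the following observation.

(∗) Let $F\subset E$ be spanned by lattice points. Consider two half-spaces of $F$, depending on $M$, whose boundaries pass through fixed points and whose inward unit normals converge to limits which are not opposite. Then they meet for large $M$.

Indeed, some lattice vector of $F$ has positive inner product with both limits, and a fixed large multiple of it eventually lies in both half-spaces.

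By (9), $H_v$ and $H'_v$ do not meet. Their limiting normals are therefore opposite, say $\lambda_v$ and $-\lambda_v$. Next,

$$\text{if }H_v\text{ meets }H_w\text{ and }H_v'\text{ meets }H_w',\text{ then }H_v\text{ does not meet }H'_w.\tag{10}$$

For otherwise $J(H_v)$ would intersect both $J(H_w)$ and $J(H_w')$, giving $\gamma_w\le|H_v|<\gamma_v$. Similarly $J(H_w')$ would intersect both $J(H_v)$ and $J(H_v')$, giving $\gamma_v\le|H'_w|<\gamma_w$.

Fix one index, denoted by 1. Interchanging $H_w$ and $H'_w$ where necessary, we may suppose that $\lambda_w\cdot\lambda_1\ge0$ for all $w$. By (∗) and (10), $H_1$ does not meet $H_w'$, so that $\lambda_w=\lambda_1$. Applying (∗) and (10) again, we find that for large $M$

$$H_v\text{ does not meet }H'_w,\qquad\text{for all }v,w.\tag{11}$$

By the hypothesis on the $D_v$, no $\lambda$ is negative on all the $s_v$. Hence zero is in their convex hull, and likewise in that of the $s'_v$. So there are nonempty index sets $V,V'$ and positive coefficients with

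$$\sum_{v\in V}\alpha_vs_v=0,\qquad\sum_{v\in V'}\alpha'_vs'_v=0.\tag{12}$$

By (11) the complement of $H'_w$, which is convex, contains every $s_v$, and hence contains zero. Similarly $0\notin H_w$. Thus the normal of $H_v$ has positive inner product with $s_v$, and that of $H_v'$ with $s'_v$.

Let $F$ be the span of the vectors in (12). The normals of $H_v$, $v\in V$, and of $H'_v$, $v\in V'$, have nonzero projections on $F$. Normalize these projections and pass to a further subsequence along which they converge. By (11) and (∗), all limits of the first kind equal one unit vector $\lambda\in F$, and all those of the second kind equal $-\lambda$. Then $\lambda\cdot s_v\ge0$ for $v\in V$, and $\lambda\cdot s_v'\le0$ for $v\in V'$. By (12) all these products vanish. So $\lambda$ is orthogonal to $F$, a contradiction. ∎

We now fix some notation. Put

$$F_x=p_x^{1/2}(g-t_x),$$

with $F_x=0$ if $x$ is not a possible value of $X$. Let $\Lambda$ be the lattice of integer vectors whose coordinates sum to zero in each row. A function is *of type $x$* if it is a linear combination of the functions $\theta^{x/2+a}$ with $a\in\Lambda$ and $x+2a\ge0$. Its square is then estimable, because $x+a+b$ is a possible value of $X$ whenever $x+2a$ and $x+2b$ are.

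Let $v$ be a choice of one *reference cell* in each row, and let $v(l)$ be the reference cell in the row of $l$. For the $d$ other cells put $u_l=\theta_l/\theta_{v(l)}$. Let $\sigma$ be the reciprocal of the product of the reference probabilities, that is,

$$\sigma=\prod_{i}\Big(1+\sum_{l\text{ in row }i}u_l\Big).$$

If $B$ is a polynomial of degree at most $n_0$ in $\theta$, then $\sigma^{n_0}B$ is a polynomial of degree at most $rn_0$ in $u$. Writing $e_l$ for the unit vectors, we identify an exponent $a\in\mathbb Z_+^d$ with $\sum a_l(e_l-e_{v(l)})\in\Lambda$, so that $u^a=\theta^a$. The *frequency* of a cell $l$ in row $i$ is $x_l/N_i$.

**Lemma 3.** *Let $K=S$, $\varepsilon>0$ and $0<\delta\le1/k$. There are $\delta'\in(0,\delta)$, an integer $N_0$, and finitely supported weights $\omega_a\ge0$ on $\Lambda$ with $\sum\omega_a\le\varepsilon$, with the following property. Suppose that $\min N_i\ge N_0$, that no frequency of $x$ lies in $(\delta',\delta)$, and that $t$ takes values in $I$. Then there is a function $\tilde F_x$ of type $x$ with*

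$$(\tilde F_x-F_x)^2\le\sum_a\omega_aF_{x+2a}^2\qquad\text{on }S.\tag{13}$$

*Proof.* Call a cell *heavy* if its frequency is at least $\delta$, and *light* otherwise. Every row has a heavy cell. There are finitely many possible sets of heavy cells, so it is enough to treat one of them. By continuity it is enough to prove (13) on $S^\circ$.

*Choice of the constants.* Let $\Lambda_0$ consist of the vectors of $\Lambda$ supported on the heavy cells. Let $v$ run over the choices of heavy reference cells, and put

$$D_v=\{e_l-e_{v(l)}:l\text{ heavy}\}.$$

Note that $0\in D_v$. The hypothesis of Lemma 2 holds: given $\lambda$, choose in each row a heavy cell at which $\lambda_l$ is least. Let $Z$ be the set given by that lemma. It depends only on the set of heavy cells.

Let $0<\eta<1$, and take $n_0$ from Lemma 1 with $m=d+2$. For each $v$ choose a polynomial $w(u)$ with $|\sigma^{n_0}w-1|\le\eta$ on the cube $[0,2/\delta]^d$. For any pair $A,B$ given by Lemma 1, put

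$$G=A/B,\qquad h=\sigma^{n_0}wB=\sum_ah_au^a.$$

Both $h$ and $hG$ are polynomials in $u$, and

$$|h-1|\le3\eta\qquad\text{on }[0,2/\delta]^d.\tag{14}$$

Their degrees are at most some $n\ge1$. By (14) and the equivalence of norms in finite dimensions, $\sum|h_a|$ is at most some $M$. The numbers $n$ and $M$ can be taken independent of $v$ and of the points $c_i$. Choose an integer $j>n$ with

$$(2M+1)\delta^{-n}2^{n-j}\le\eta.\tag{15}$$

Let $T_v$ be the set of exponents $a\in\mathbb Z_+^d$ with $\sum a_l\le n$.

Let $\delta'\le\delta/2$ be given; it will be fixed at the end. Let $\pi_l$ be the frequency of $l$ if $l$ is heavy, and $2\delta'$ if $l$ is light. Put $y_l=\theta_l/\pi_l$. If $N_0$ is large, then for all $a$ in $jZ$ or in some $T_v$ we have $x+2a\ge0$ and

$$p_x^{1/2}y^a\le2p_{x+2a}^{1/2}.\tag{16}$$

To see this, consider the factor $x_l!/(x_l+2a_l)!$ in $C_{x+2a}/C_x$. For a heavy cell it is $(\pi_lN_i)^{-2a_l}(1+o(1))$, uniformly in $x$. For a light cell $a_l\ge0$, and the factor is at least $(\pi_lN_i)^{-2a_l}$ when $N_0$ is large. The powers of $N_i$ cancel because $a\in\Lambda$.

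*The heavy cells.* Apply Lemma 2 to $\tau_b=t_{x+2jb}$. We obtain a choice $v$ of reference cells, which we keep from now on, and a number $c_0\in I$. In (8) take $z=g(\theta)$, and take $\lambda$ such that $e^{\lambda\cdot b}=y^{jb}$ on $\Lambda_0$. For $a=e_l-e_{v(l)}$ with $l$ heavy we have $y^a\ge\delta u_l$. Let $u_*$ be the largest $u_l$ with $l$ heavy, or zero if there is none. Then (8) and (16) give

$$p_x^{1/2}|g-c_0|\max\{1,(\delta u_*)^j\}\le10\Phi,\qquad \Phi=\max_{b\in Z}|F_{x+2jb}|.\tag{17}$$

*The light cells.* The simplex $T_v$ has $d+1$ vertices $b$. Take $A,B$ from Lemma 1 for $d+2$ points which include $c_0$ and the numbers $t_{x+2b}$ at these vertices. For each such point $c$,

$$|(G-c)-(g-c)|\le\eta|g-c|.\tag{18}$$

Let $T'$ be the set of $a\in T_v$ with $a_l>0$ for some light $l$. For $a\in T'$, let $c(a)$ be that one of the vertex values $t_{x+2b}$ which is nearest to $t_{x+2a}$. For $a\in T_v\setminus T'$, let $c(a)=c_0$.

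Let $a\in T'$. At any given $\theta$, some vertex $b$ has $y^b\ge y^a$. Hence

$$y^a|g-c(a)|\le y^a\big(|g-t_{x+2a}|+|t_{x+2a}-t_{x+2b}|\big)\le2y^a|g-t_{x+2a}|+y^b|g-t_{x+2b}|.$$

Also $u^a=\pi^ay^a\le2\delta'\delta^{-n}y^a$, since $a$ involves a light cell. By (16),

$$p_x^{1/2}u^a|g-c(a)|\le12\delta'\delta^{-n}\Phi',\qquad\Phi'=\max_{b\in T_v}|F_{x+2b}|.\tag{19}$$

*The approximation.* Define

$$\tilde F_x=p_x^{1/2}\Big\{c_0-t_x+\sum_{a\in T_v}h_au^a\,(G-c(a))\Big\}.$$

Since $hG$ is a polynomial in $u$ of degree at most $n$, so is the expression in braces. Therefore $\tilde F_x$ is of type $x$. Let $h^0$ be obtained from $h$ by putting $u_l=0$ for all light $l$. Then

$$\tilde F_x-F_x=p_x^{1/2}\{h^0(G-c_0)-(g-c_0)\}+\sum_{a\in T'}h_a\,p_x^{1/2}u^a(G-c(a)).\tag{20}$$

If $u_*\le2/\delta$, the expression in braces in (20) is at most $7\eta|g-c_0|$ in absolute value, by (14) and (18). If $u_*>2/\delta$, then by (18) and (15) it is at most

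$$(2M+1)u_*^n|g-c_0|\le\eta(\delta u_*)^j|g-c_0|.$$

In either case the first term of (20) is bounded by $70\eta\Phi$, by (17). The second is bounded by $24M\delta'\delta^{-n}\Phi'$, by (18) and (19). Thus

$$(\tilde F_x-F_x)^2\le2(70\eta)^2\sum_{b\in Z}F_{x+2jb}^2+2(24M\delta'\delta^{-n})^2\sum_{a\in\bigcup_vT_v}F_{x+2a}^2.$$

The number of points in $Z$ does not depend on $\eta$. We can therefore make the total weight as small as we please by choosing first $\eta$, which fixes $n,M,j$, and then $\delta'$. Finally we choose $N_0$ so that (16) holds. ∎

**3. Limit of $W_N(P)/R_N(P)$.** We now prove Theorem 1. We first show that for every $\varepsilon'>0$, all large $N$, and all $t$ with values in $I$, there are functions $\tilde F_x$ of type $x$ with

$$\sum_x(\tilde F_x-F_x)^2\le\varepsilon'f_t\qquad\text{on }K.\tag{21}$$

Let $K=S$. Put $\delta_0=1/k$. For $i=0,\dots,k$, let $\delta_{i+1}$ be the $\delta'$ given by Lemma 3 for $\delta=\delta_i$ and $\varepsilon=\varepsilon'/(k+1)$. The $k+1$ intervals $(\delta_{i+1},\delta_i)$ are disjoint, so each $x$ has no frequency in at least one of them. Hence (13) holds for every $x$, with $\omega$ the sum of the $k+1$ systems of weights. Summing over $x$ and using $\sum_xF_{x+2a}^2\le f_t$, we obtain (21).

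Let $K\subset S^\circ$. Given $x$, choose as reference in each row a cell with the largest count. The ratios $u$ are bounded on $K$. Take $A,B$ from Lemma 1 with $m=2$ and $c_1=t_x$, and take a polynomial $w(u)$ with $|\sigma^{n_0}w-1|\le\eta$ on $K$. Then

$$\tilde F_x=p_x^{1/2}\sigma^{n_0}w\,(A-t_xB)$$

is of type $x$ for large $N$, and $|\tilde F_x-F_x|\le7\eta|F_x|$. This gives (21) when $\eta$ is small.

The function $\sum\tilde F_x^2$ is estimable, and so equals $E_\theta Y$ for some statistic $Y$. By (21) and Minkowski's inequality,

$$\big|(E_\theta Y)^{1/2}-f_t^{1/2}\big|\le(\varepsilon'f_t)^{1/2}.$$

This proves (6). Finally, let $t$ be a Bayes estimate for $P$ with values in $I$, and let $Q\in\mathscr M_N(P)$. The expectation of $Y$ is the same under $P$ and $Q$. Hence

$$R_N(t,Q)\le\frac{1+\varepsilon}{1-\varepsilon}R_N(P).\tag{22}$$

Thus $\Delta_N\le2\varepsilon/(1-\varepsilon)$ for large $N$, and Theorem 1 is proved. ∎

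Since $R_N(P)$ is at most $(1+\varepsilon)/(1-\varepsilon)$ times $R_N(Q)$ by symmetry, (22) has a practical meaning. The Bayes estimate of any prior which reproduces the distribution of $X$ is nearly Bayes for the true prior.

Theorem 1 applies in particular to the following estimands.

(i) Any rational function $g=A/B$ with $B>0$ on $K$; take $\psi=A-cB$. With $K=S$ this includes a single cell probability, the difference of two probabilities, and the diversity index $1-\sum\theta_l^2$ of a row.

(ii) Any function $\phi(g)$, where $g$ has an estimating function and $\phi$ is $C^\infty$ with $\phi'>0$; take $\psi(\theta,\phi^{-1}(c))$.

(iii) The parameter $c$ of any one-to-one $C^\infty$ family $K=\{\theta(c):c\in I\}\subset S^\circ$ with $\theta'(c)\ne0$. Extend the parameter to a smooth function near $K$, and approximate it in $C^1$ by a polynomial $q$. Then $q(\theta(c))$ has positive derivative, and we take $\psi=q(\theta)-q(\theta(c))$.

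**4. Boundedness of $W_N(P)/R_N(P)$.** In this section we prove Theorem 2. Theorem 1 shows that (d) implies (a), and (a) clearly implies (b). If (d) holds, then $\psi(\cdot,c)^2$ is estimable for large $N$, and lies between two fixed positive multiples of $(g-c)^2$. Taking $c=\int g\,dP$ gives (c). It remains to deduce (d) from (b) or (c).

*Comparison with a polynomial.* Under (b), let $\mathcal R(P)=R_N(P)$. Under (c), let $\mathcal R(P)=\operatorname{Var}_Pg$, the Bayes risk with no observation. In both cases there is a constant $C$ with

$$\mathcal R(Q)\le C\,\mathcal R(P)\qquad\text{for }Q\in\mathscr M_N(P).$$

Under (b) we may take $C=1+\Delta_N$. Extend $\mathcal R$ to finite measures by homogeneity.

Let $U$ be the unit mass at an interior point $\theta^*$ of $K$, and put $c=g(\theta^*)$. For $s>0$, the constant estimate $c$ gives

$$\mathcal R(Q+sU)\le C\,\mathcal R(P+sU)\le C\int(g-c)^2dP.$$

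Every $p_x(\theta^*)$ is positive, so the Bayes estimate for $Q+sU$ tends to $c$ at every $x$ as $s\to\infty$. Therefore

$$\int(g-c)^2dQ\le C\int(g-c)^2dP\qquad\text{for }Q\in\mathscr M_N(P).\tag{23}$$

By continuity, (23) holds for all $c\in I$. We claim that for each $c\in I$ there is an estimable function $\chi_c$ with

$$(g-c)^2\le\chi_c\le C(g-c)^2\qquad\text{on }K.\tag{24}$$

Let $\varepsilon>0$, and consider the pairs of continuous functions

$$\big(\chi-(g-c)^2+\varepsilon,\ \ C(g-c)^2+\varepsilon-\chi\big),\qquad\chi\text{ estimable}.$$

Suppose that no such pair is strictly positive. The Hahn–Banach theorem then gives nonnegative measures $Q,P$, not both zero, for which the integral of the first component against $Q$ plus that of the second against $P$ is never positive. This forces $\int\chi\,dQ=\int\chi\,dP$ for all estimable $\chi$. So after normalization $Q\in\mathscr M_N(P)$, and the choice $\chi=0$ contradicts (23). Hence a strictly positive pair exists. Letting $\varepsilon\to0$ in the finite-dimensional space of estimable functions gives (24).

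*Passage to a simple zero.* Fix $c_*\in I$. We shall construct an estimating function for $c$ near $c_*$. All derivatives are taken in the affine hull of $S$.

About each point of $K\cap\{g=c_*\}$ choose analytic coordinates $(g,\xi)$, ranging over the product of an interval and a ball. Finitely many of these charts cover $K\cap\{g=c_*\}$. Call the set $\{g=c\}$ in one of these charts a *leaf of level $c$*. Leaves are connected, and may extend outside $K$.

Choose $c_n\to c_*$ in $I$, with $c_n>c_*$ if $c_*<\max g$, and $c_n<c_*$ otherwise. For large $n$, every leaf of level $c_n$ meets the interior of $K$. Indeed, if $c_*<\max g$, the centre of a chart is not a local maximum on $K$. If $c_*=\max g$, it is not a local minimum, since $g$ is not constant on any open set. So there are interior points of $K$, arbitrarily near the centre, at which $g$ lies on the same side of $c_*$ as the $c_n$. The segment from such a point to the centre contains the required points.

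By (24), $\chi_{c_n}$ and its gradient vanish on an open part of each leaf of level $c_n$. By analyticity they vanish on the whole leaf. Along a subsequence $\chi_{c_n}$ converges to a polynomial $\chi$, which vanishes with its gradient on the leaves of level $c_*$. Thus $\chi=(g-c_*)^2\mu$ with $\mu$ analytic near $K$, and $\mu\ge1$ on $K$ by (24).

Choose a polynomial vector field $\zeta$ with $\zeta\cdot\nabla g>0$ on $K$. For a polynomial $q$, put $\phi_n=\zeta\cdot\nabla\chi_{c_n}+q\chi_{c_n}$. Then $\phi_n$ vanishes on the leaves of level $c_n$, and converges to

$$\phi=(g-c_*)\{2\mu\,\zeta\cdot\nabla g+(g-c_*)(\zeta\cdot\nabla\mu+q\mu)\}.\tag{25}$$

Take $q$ uniformly close on $K$ to $-\zeta\cdot\nabla\mu/\mu$. The expression in braces is then positive on $K$.

*Dependence on $c$.* The $\phi_n$ lie in a finite-dimensional space $\mathscr E$ of polynomials. Let $\mathscr E_c$ be the subspace of those which vanish on all leaves of level $c$. It is defined by linear equations, one for each chart and each $\xi$, whose coefficients are analytic in $c$ on an interval about $c_*$.

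Let $s$ be the largest rank of this system, and choose $s$ equations which are independent for some $c$. Their exterior product is a power of $c-c_*$ times an analytic, decomposable $s$-vector which does not vanish at $c_*$. This $s$-vector defines an analytic family of subspaces $\mathscr E'_c$ of codimension $s$, for $c$ near $c_*$, and $\mathscr E_c'=\mathscr E_c$ when $c\ne c_*$. Since $\phi_n\in\mathscr E'_{c_n}$ for large $n$, we have $\phi\in\mathscr E'_{c_*}$.

Let $\psi(\cdot,c)$ be the orthogonal projection of $\phi$ on $\mathscr E_c'$, for some inner product on $\mathscr E$. It is analytic in $c$, equals $\phi$ at $c_*$, and vanishes on the leaves of level $c$. Hence $\psi(\theta,c)/(g(\theta)-c)$ extends continuously to a neighbourhood of $K\times\{c_*\}$. It is positive on $K\times\{c_*\}$ by (25), and therefore also for $\theta\in K$ and $c$ near $c_*$.

Finitely many such neighbourhoods of points $c_*$ cover $I$. Combining the corresponding functions $\psi$ by a $C^\infty$ partition of unity in $c$ gives (5). This proves Theorem 2. ∎

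**Remark 1.** The proof of (24) used only that $K$ is convex with nonempty interior and that $g$ is continuous. For any such $K$ and $g$, if $\Delta_N$ is finite, then every level set of $g$ is the set of zeros in $K$ of an estimable polynomial. For example, for two binomial samples on the whole unit square, $g=e^{\theta_1}-\theta_2$ has $\Delta_N=\infty$ for every $N$.

**Remark 2.** The failure in Theorem 2 is not confined to priors with zero Bayes risk. If (d) fails, the proof shows that for every $N$ and $C$ there are $P$ and $Q\in\mathscr M_N(P)$ with $R_N(Q)>CR_N(P)$. This inequality persists when both are mixed with a small amount of the uniform distribution on $K$. The ratio is therefore unbounded over priors of full support, whose Bayes risks are positive.

**5. Comparison of two probabilities.** Consider two binomial samples with success probabilities $\theta_1,\theta_2$. Let $K=[\alpha,\beta]^2$, where $0<\alpha<\beta<1$, and let

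$$g(\theta)=L(\theta_1)-L(\theta_2),$$

where $L$ is real analytic near $[\alpha,\beta]$ and $L'>0$. Assumption A holds.

**Theorem 3.** *If $\Delta_N<\infty$ for some $N$, then, apart from an additive constant, $L$ has one of the forms*

$$\rho,\qquad a\log\rho,\qquad a\arg q.\tag{26}$$

*Here $a$ is real, $\rho$ is a real rational function, and $q$ is a complex polynomial without real zeros. Conversely, $\Delta_N\to0$ for the first two forms, and for the third if $\arg q$ varies by less than $\pi/2$ on $[\alpha,\beta]$.*

*Proof.* If $\Delta_N<\infty$, Theorem 2 gives an estimating function $\psi(\theta_1,\theta_2,c)$. Differentiate the identity $\psi(\theta,g(\theta))=0$ with respect to $\theta_1$, and put $\theta_1=\theta_2=s$. This gives

$$L'(s)=-\partial_1\psi(s,s,0)/\partial_c\psi(s,s,0),$$

the denominator being nonzero by (5). So $L'$ is rational.

We now use a residue argument of the kind found in Rosenlicht [12]. If all residues of $L'$ vanish, then $L$ is rational. Otherwise let $a_1,\dots,a_m$ be a basis of the additive group generated by the residues. The $a_i$ are linearly independent over the rationals, and

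$$L'=\rho_0'+\sum_ia_i\rho_i'/\rho_i,$$

where the $\rho_i$ are complex rational functions and $\rho_1,\dots,\rho_m$ are nonconstant.

For small $c$, define $\phi_c(s)=L^{-1}(L(s)+c)$ on a fixed subinterval of $(\alpha,\beta)$. It satisfies $\psi(\phi_c(s),s,c)=0$, and so is an algebraic function of $s$. The identity $L'(\phi_c)\,d\phi_c=L'(s)\,ds$ extends to its compact Riemann surface. Comparing residues at any point of the surface gives

$$\sum_ia_i\operatorname{ord}\{\rho_i(\phi_c)/\rho_i(s)\}=0.$$

All these orders are therefore zero, and $\rho_1(\phi_c)/\rho_1(s)$ is constant. Differentiating, we see that $\rho_1'/(\rho_1L')$ takes the same value at $s$ and at $\phi_c(s)$. As this holds for all small $c$, that function is a nonzero constant. Hence

$$L'(s)=b\sum_i\frac{n_i}{s-z_i},$$

with $b$ complex, the $z_i$ distinct, and the $n_i$ nonzero integers.

Since $L'$ is real, the set of its residues is closed under conjugation. So $\bar b/b$ is rational, and equals $\pm1$. If $b$ is real, conjugate poles have the same $n_i$, and we obtain the second form in (26). If $b$ is imaginary, they have opposite $n_i$, and we obtain the third form, with $q=\prod_{n_i>0}(s-z_i)^{n_i}$.

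For the converse, the first form is covered by (i) of Section 3. For the second, write $\rho=A/B$ with $A,B>0$ on $[\alpha,\beta]$, and take

$$\psi=a\{A(\theta_1)B(\theta_2)-e^{c/a}A(\theta_2)B(\theta_1)\}.\tag{27}$$

For the third take

$$\psi=a\operatorname{Im}\{q(\theta_1)\overline{q(\theta_2)}e^{-ic/a}\}=a\,|q(\theta_1)q(\theta_2)|\sin\frac{g-c}{a}.$$

This satisfies (5), because $|g-c|<\pi|a|$ on $K\times I$. ∎

Robbins' conjecture therefore holds on every such square for the risk difference, the log relative risk and the log odds ratio. In the last case (27) is the estimating function of Mantel and Haenszel [10].

On the other hand, $L'$ is not rational for the arcsine transformation $\arcsin\sqrt s$ or for the complementary log-log transformation. Nor is it rational for the probit, where $L'(s)\sim s^{-1}(2\log(1/s))^{-1/2}$ as $s\to0$. For each of these three, $\Delta_N=\infty$ for every $N$, however small the square.
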